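\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\gain}{\mathbf{K}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Flat Observed Sets: Which Two-Frame Groups Make the Noise-Free Invariant Update Linear?}
\author{Claude}
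\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Iterated Invariant Extended Kalman Filter (IterIEKF) runs a Gauss-Newton loop to reach the set of states that agree with a noise-free measurement. We ask when there are local coordinates on the group in which all these observed sets are affine, so that one Kalman update replaces the loop. For two-frame groups, made of a matrix frame group and at least one translation vector, we prove that this happens exactly when the frame group has a linear-fractional parametrization. For compact frame groups we obtain a dichotomy: either the Cayley map works, or no coordinates do and no smooth output matrix improves on a cubic linearization error. When an unknown scale is added to a compact frame group, exactly seven cases remain. In particular, the similarity group $Sim(m)$ has such coordinates only for $m=1,2,4$. On the extended pose groups, the Cayley map is locally the only solution that also keeps the error dynamics of group affine systems linear. It yields a closed-form update for the pose of a crane hook.
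\end{abstract}

\section{Introduction}

An extended Kalman filter replaces the output map with its tangent, and the resulting error dominates when the sensor is accurate. The usual remedy is to relinearize with the Gauss-Newton (GN) method, in vector spaces~\cite{bell}, on Lie groups~\cite{bourmaud}, or on homogeneous spaces~\cite{itereqf}. For the Invariant Extended Kalman Filter (IEKF)~\cite{iekf}, this leads to the IterIEKF of Goffin, Barrau, Bonnabel, Br\"uls and Sacr\'e~\cite{iteriekf}, since applied to legged robots~\cite{quadruped}.

The analysis in~\cite{iteriekf} rests on the \emph{observed set} $\{\chi\in G\mid\chi d=y\}$ of a noise-free measurement. An observed set that contains the current estimate is, near that estimate, a linear subspace in exponential coordinates. This is why the filter preserves exact information once it has acquired it. An observed set that misses the estimate is generally curved. This is why the filter iterates, and why it is only guaranteed to acquire the information if the loop converges.

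In this note, we ask whether that curvature is a property of the group or of the coordinates. We call a coordinate system \emph{flat} if it makes all observed sets affine at once. We consider two-frame groups~\cite{tfg}, whose elements consist of a frame in a closed group $K\subset GL_m(\RR)$ and of $\ell\geq1$ vectors of $\RR^m$. Arbitrary smooth local coordinates are allowed. Our results are as follows.
\begin{enumerate}
\item For every $K$, flat coordinates exist if and only if $K$ is locally parametrized by $B(X)^{-1}A(X)$ with $A$ and $B$ affine. This amounts to a finite system of polynomial equations (Theorem~\ref{thm:general}).
\item For compact $K$, they exist if and only if the Lie algebra of $K$ is closed under $X\mapsto X^3$, and the Cayley map then provides them. Otherwise, no coordinates and no smooth output matrix achieve a linearization error of order four (Theorem~\ref{thm:compact}).
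\item For a compact group with an unknown scale, they exist in exactly seven cases (Theorem~\ref{thm:scale}), which exclude $Sim(3)$. They do exist for $K=SL(m)$, where the Cayley map is unavailable if $m\geq3$ (Proposition~\ref{prop:sl}).
\item On $SE_\ell(m)$, the Cayley map is locally the only flat choice that keeps the error dynamics of all group affine systems linear (Theorem~\ref{thm:unique}).
\end{enumerate}

Several ingredients on the constructive side are known. Cayley parameters turn vector correspondences into linear equations, a fact behind the attitude estimator of~\cite{olae}. The Cayley map has been extended to poses~\cite{selig} and used for point cloud alignment~\cite{wong,barfoot}. Evaluating the output matrix halfway between the predicted and measured outputs is due to van Goor, Hamel and Mahony~\cite{eqf}, who showed that it lowers the linearization error from second to third order. Lu and Ye~\cite{luye} proved that the Cayley map sends a matrix Lie algebra into its group exactly when the algebra is closed under odd powers, and classified the irreducible representations of complex and compact simple groups with this property. Lemire, Popov and Reichstein~\cite{lpr} studied equivariant birational substitutes for the Cayley map, with no condition on observed sets. One can also obtain linear outputs by enlarging the state~\cite{liushen}, whereas we keep the dimension of the group. Our contribution is the converse direction, which covers all coordinate systems and which, to our knowledge, has not been considered.

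Section~\ref{sec:update} defines flatness and gives the resulting update. Section~\ref{sec:theory} contains the classification. Section~\ref{sec:crane} treats the crane of~\cite{iteriekf}. The two longest proofs are in the appendices.

\section{The invariant update without iterations}\label{sec:update}

We recall the problem solved by the IterIEKF, and then let the coordinates vary. Time indices are omitted.

\subsection{The IterIEKF update}

Let $G\subset GL_N(\RR)$ be a matrix Lie group with Lie algebra~$\fg$. We fix a basis of $\fg$ and view $\xi\in\fg$ both as a matrix and as a vector. For $d\in\RR^N$, the output Jacobian $H(d)$ is defined by $H(d)\xi=\xi d$. The belief is $\chi=\hat\chi\exp(\xi)$ with $\xi\sim\mathcal N(0,P)$. Given a measurement $y=\chi d+n$, we put
\[
b=\hat\chi^{-1}y,\qquad z=b-d,
\]
and let $\hat N$ be the covariance of $\hat\chi^{-1}n$. The gain associated with an output matrix $H$ is
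\[
\gain(H)=PH^T(HPH^T+\hat N)^\dagger ,
\]
where $\dagger$ is the pseudo-inverse. For $\hat N=0$ and $P=LL^T$, it equals the noise-free gain $L(HL)^\dagger$ of~\cite{cdc}.

Without measurement noise, the IterIEKF applies the GN method, started at $\xi=0$, to
\begin{equation}\label{eq:map}
\min_{\xi\in\im P}\ \xi^TP^\dagger\xi\quad\text{subject to}\quad\exp(\xi)d=b .
\end{equation}
It then updates the covariance by
\begin{equation}\label{eq:ric}
P^+=\big(I-\gain(H(d))H(d)\big)P .
\end{equation}
Following~\cite{iteriekf}, we call $(\hat\chi,P)$ \emph{compatible} with $y=\chi d$ if $\hat\chi d=y$ and $H(d)PH(d)^T=0$.

The loop can fail, as a deliberately extreme prior shows. On $SE(2)$, write $\xi=(\theta,\rho)\in\RR\times\CC$, take $\hat\chi=I$, and measure the position to be $1$. The constraint is $J(\theta)\rho=1$ with $J(\theta)=(e^{i\theta}-1)/(i\theta)$. Let $\theta$ and the real part of $\rho$ have variances $8\pi^2$ and $1$ and covariance $2\pi$, and let the imaginary part be independent with variance $1$. The first iterate is $(2\pi,1)$. At a nonzero multiple $\theta$ of $2\pi$ we have $J=0$ and $J'=1/\theta$, so the next iterate is $\theta^+=\theta+\theta/\rho$, $\rho^+=\theta^+/(4\pi)$. The sequence continues as $(4\pi j,j)$, $j=1,2,\dots$ Every iterate has exponential $I$, and none reaches the observed set.

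\subsection{Flat retractions}

A \emph{retraction} is a smooth map $\Ret:U\to G$, where $U\subset\fg$ is an open neighborhood of $0$, such that $\Ret(\xi)=I+\xi+\bigO(\|\xi\|^2)$. Every local parametrization of $G$ around $I$ takes this form after an affine change of variables.

\begin{definition}\label{def:flat}
A retraction is \emph{flat} if, for all $d,b\in\RR^N$, the set
\[
\Sigma(d,b)=\{\xi\in U\mid\Ret(\xi)d=b\}
\]
is empty or is the intersection of $U$ with an affine subspace.
\end{definition}

If $\exp$ is replaced with a flat retraction, the constraint in~\eqref{eq:map} becomes linear, and one Kalman update gives the minimizer whenever its result lies in $U$. Conversely, suppose that an update is affine in the prior mean and returns the constrained minimizer for every mean in $U$. Its fixed points in $U$ are then the points of $\Sigma(d,b)$, so this set is affine. Flatness is thus the condition under which the update is linear.

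From now on, $K\subset GL_m(\RR)$ is a closed subgroup with Lie algebra $\fk$, $\ell\geq1$, and $G$ is the two-frame group
\[
G_\ell(K)=\left\{\begin{bmatrix}R&p\\0&I_\ell\end{bmatrix}\ \middle|\ R\in K,\ p\in\RR^{m\times\ell}\right\}.
\]
We write its elements as $(R,p)$, and those of $\fg$ as $(X,\rho)$ with $X\in\fk$ and $\rho\in\RR^{m\times\ell}$. For instance, $G_\ell(SO(m))=SE_\ell(m)$ and $G_1(\RR_{>0}SO(m))=Sim(m)$.

\subsection{The Cayley update}

We say that $\fk$ is \emph{closed under cubes} if $X^3\in\fk$ for all $X\in\fk$, as is the case for $\fso(m)$. The Cayley map is
\[
\cay(\xi)=(I-\tfrac12\xi)^{-1}(I+\tfrac12\xi)=I+(I-\tfrac12\xi)^{-1}\xi .
\]
The next statement combines facts from~\cite{olae,luye}.

\begin{proposition}\label{prop:cay}
Let $K\subset SO(m)$, with $\fk$ closed under cubes. Then $\cay$ is a flat retraction of $G_\ell(K)$ defined on all of $\fg$, and
\begin{equation}\label{eq:mid}
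\cay(\xi)d=b\iff H\big(\tfrac{d+b}{2}\big)\xi=b-d .
\end{equation}
\end{proposition}
\begin{proof}
Since $X$ is skew-symmetric, $I-X/2$ is invertible, and $\cay(X,\rho)=(\cay(X),(I-X/2)^{-1}\rho)$. Polarizing the cube gives $X^2Y+XYX+YX^2\in\fk$ for $X,Y\in\fk$, so by induction $\fk$ contains the odd powers of $X$. The curve $C(t)=\cay(tX)$ satisfies $\dot CC^{-1}=(I-t^2X^2/4)^{-1}X$, which for each $t$ is an odd polynomial in $X$. Hence $C(1)\in K$. Multiplying $\cay(\xi)d=b$ by $I-\xi/2$ gives~\eqref{eq:mid}.
\end{proof}

This leads to Algorithm~\ref{alg:cay}, which uses the belief $\chi=\hat\chi\cay(\xi)$ with $\xi\sim\mathcal N(0,P)$. The maps $\cay$ and $\exp$ agree up to second order.

\begin{algorithm}
\caption{The Cayley update}\label{alg:cay}
\begin{algorithmic}[1]
\STATE $b\gets\hat\chi^{-1}y$, \quad $z\gets b-d$
\STATE $\tilde H\gets H((d+b)/2)$
\STATE $\xi^\star\gets\gain(\tilde H)z$
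\STATE $\hat\chi^+\gets\hat\chi\cay(\xi^\star)$
\STATE Compute $P^+$ by~\eqref{eq:ric}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:filter}
Under the assumptions of Proposition~\ref{prop:cay}, the following hold.
\begin{enumerate}
\item Let $\hat N=0$, and assume that some $\xi\in\im P$ satisfies $\hat\chi\cay(\xi)d=y$. Then $\xi^\star$ minimizes $\xi^TP^\dagger\xi$ among all such $\xi$, and $(\hat\chi^+,P^+)$ is compatible with $y=\chi d$.
\item If $(\hat\chi,P)$ is compatible with $\bar y=\chi\bar d$, then so is $(\hat\chi^+,P^+)$, for any $d$, $y$ and $\hat N$.
\item Under noise-free dynamics $\chi\mapsto M_1\chi M_2$ that preserve $G$, the error evolves exactly as $\xi\mapsto M_2^{-1}\xi M_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $P=LL^T$ and $\xi=Lw$. By~\eqref{eq:mid}, the constraint is $\tilde HLw=z$. It is solvable by assumption, and its solution of least norm is $(\tilde HL)^\dagger z$. With $S=H(d)PH(d)^T$, we also have $H(d)P^+H(d)^T=S-SS^\dagger S=0$. This proves 1).

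For 2), we argue as in~\cite{iteriekf}. Compatibility gives $H(\bar d)P=0$. Both $\xi^\star$ and the columns of $P^+$ lie in $\im P$. Thus $H(\bar d)P^+=0$ and $\xi^\star\bar d=0$, whence $\cay(\xi^\star)\bar d=\bar d$.

For 3), the error $\hat\chi^{-1}\chi$ is conjugated by $M_2$, and $\cay$ commutes with conjugation.
\end{proof}

The assumption in 1) only says that the prior does not rule out the measurement. It places no bound on the error. With noise, \eqref{eq:mid} becomes $z=\tilde H\xi+(I-\xi/2)\hat\chi^{-1}n$. The update is then no longer an exact maximum a posteriori estimate, but the term it neglects is proportional to the noise.

\section{Classification of flat retractions}\label{sec:theory}

\subsection{Structure imposed by flatness}

To a linear map $\gamma:\fk\to\RR^{m\times m}$ we associate
\begin{equation}\label{eq:AB}
\begin{aligned}
A(X)&=I+\tfrac12X-\gamma(X),\\
B(X)&=I-\tfrac12X-\gamma(X).
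\end{aligned}
\end{equation}
These are all the pairs of affine maps with $A(0)=B(0)=I$ and $A(X)-B(X)=X$.

\begin{definition}
The map $\gamma$ is \emph{admissible} if $B(X)^{-1}A(X)\in K$ for all $X\in\fk$ near $0$.
\end{definition}

The Cayley map corresponds to $\gamma=0$.

\begin{theorem}\label{thm:general}
For a closed subgroup $K\subset GL_m(\RR)$ and $\ell\geq1$, the following are equivalent.
\begin{enumerate}
\item $G_\ell(K)$ has a flat retraction.
\item There is an admissible $\gamma$.
\item There is a linear $\gamma$ such that, for all $X\in\fk$ and $1\leq j\leq2m-2$,
\[
\sum_{k=0}^{j}\big(\gamma(X)+\tfrac12X\big)^k\big(\gamma(X)-\tfrac12X\big)^{j-k}X\in\fk .
\]
\end{enumerate}
In that case, a flat retraction is given near $0$ by
\begin{equation}\label{eq:pencil}
\Ret_\gamma(X,\rho)=\big(B(X)^{-1}A(X),\,B(X)^{-1}\rho\big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{2) implies 1).} Write $d=(r,c)\in\RR^m\times\RR^\ell$. The set $\Sigma(d,b)$ is empty unless $b=(s,c)$ for some $s$. In that case, its equation is $A(X)r+\rho c=B(X)s$, that is,
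\begin{equation}\label{eq:linear}
s-r=\tfrac12X(r+s)+\gamma(X)(s-r)+\rho c .
\end{equation}
The right-hand side is linear in $(X,\rho)$.

\emph{1) implies 2).} Let $\Ret$ be flat, and let $e_1$ be the first basis vector of $\RR^\ell$. For $u\in\RR^m$, let $R(X,u)$ and $p(X,u)$ be the frame and the first vector of $\Ret(X,ue_1^T)$. Then $p(X,u)=u$ up to second-order terms.

Fix $r,s\in\RR^m$ and take $d=(\varepsilon r,e_1)$, $b=(\varepsilon s,e_1)$. The point $(X,ue_1^T)$ lies in $\Sigma(d,b)$ if and only if
\begin{equation}\label{eq:ift}
p(X,u)=\varepsilon\big(s-R(X,u)r\big).
\end{equation}
By the implicit function theorem, the solutions near $(X,u,\varepsilon)=0$ are given by a smooth map $u=f(X,\varepsilon)$. By flatness, the graph of $f(\cdot,\varepsilon)$ is an open subset of an affine subspace. So $f(\cdot,\varepsilon)$ is affine for each small $\varepsilon$, and hence so is $\partial_\varepsilon f(\cdot,0)$.

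The affine map $f(\cdot,0)$ vanishes at $0$ together with its derivative, so it is zero. Differentiating~\eqref{eq:ift} at $\varepsilon=0$ now gives
\begin{equation}\label{eq:Bdef}
\begin{aligned}
\partial_\varepsilon f(X,0)&=B(X)\big(s-R(X,0)r\big),\\
\text{where}\quad B(X)&:=\big(\partial_up(X,0)\big)^{-1}.
\end{aligned}
\end{equation}
Letting $(r,s)$ run through a basis of $\RR^{2m}$, we find that $B(X)$ and $A(X):=B(X)R(X,0)$ are affine near $0$. Both equal $I$ at $0$. Their difference is affine and equals $X+\bigO(\|X\|^2)$, so it equals $X$. Finally, $B^{-1}A=R(\cdot,0)$ takes values in $K$.

\emph{2) is equivalent to 3).} Put $\gamma_\pm=\gamma(X)\pm X/2$ and $C(t)=B(tX)^{-1}A(tX)=(I-t\gamma_+)^{-1}(I-t\gamma_-)$. Since $(I-t\gamma_-)\gamma_+-\gamma_-(I-t\gamma_+)=X$, we have
\[
\dot CC^{-1}=(I-t\gamma_+)^{-1}(I-t\gamma_-)^{-1}X .
\]
The curve $C$ stays in $K$ if and only if this expression vanishes modulo $\fk$. By Cramer's rule, the expression is a matrix polynomial of degree at most $2m-2$, divided by a scalar polynomial equal to $1$ at $t=0$. It therefore vanishes modulo $\fk$ if and only if its Taylor coefficients up to order $2m-2$ do. These are $X$ and the sums in 3).
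\end{proof}

The lowest orders of this condition take a simple form.

\begin{lemma}\label{lem:jets}
Assume that $B(X)^{-1}A(X)=R(X)+\bigO(\|X\|^4)$ with $R(X)\in K$, as holds if $\gamma$ is admissible. Then, for all $X\in\fk$,
\begin{equation}\label{eq:jets}
\gamma(X)X\in\fk,\qquad\gamma(X)^2X+\tfrac1{12}X^3\in\fk .
\end{equation}
\end{lemma}
\begin{proof}
Factoring $I-\gamma(X)$ out of $A$ and $B$ gives $B^{-1}A=\cay(W)$ with $W=(I-\gamma(X))^{-1}X$. Since $\log\cay(W)=W+W^3/12+\bigO(\|W\|^5)$, we get
\[
\log R(X)=X+\gamma(X)X+\gamma(X)^2X+\tfrac1{12}X^3+\bigO(\|X\|^4).
\]
The left-hand side lies in $\fk$ for small $X$, hence so does each homogeneous term.
\end{proof}

\subsection{A dichotomy for compact frame groups}

When flatness fails, one may still hope to reduce the linearization error. Let $d_0=(0,e_1)$, which corresponds to measuring the first vector of the state.

\begin{definition}\label{def:order}
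We say that $G$ \emph{achieves error order $j$} if there are a retraction $\Ret$ and a smooth matrix function $\tilde H(d,b)$, defined near $(d_0,d_0)$, such that for every $d$ near $d_0$,
\[
b-d=\tilde H(d,b)\xi+\bigO(\|\xi\|^j)\quad\text{when } b=\Ret(\xi)d .
\]
\end{definition}

The IEKF achieves order two. The midpoint matrix of~\cite{eqf} achieves order three on every group: with $\Ret=\exp$ and $\tilde H=H((d+b)/2)$, the error is $-\xi^3d/12+\bigO(\|\xi\|^4)$. For compact $K$, we show that either this order is optimal or the error can be removed entirely. Only the identity component of $K$ matters, so after a change of basis we may assume $K\subset SO(m)$.

For $\FF=\RR,\CC,\HH$, let $\fu(n,\FF)$ be the algebra of skew-Hermitian $n\times n$ matrices over $\FF$, namely $\fso(n)$, $\fu(n)$ or $\fsp(n)$. We call $\fk$ \emph{classical} if $\RR^m$ is an orthogonal sum of a trivial block, on which $\fk$ vanishes, and of further blocks, such that $\fk=\bigoplus_j\fu(n_j,\FF_j)$. Here the $j$th block consists of copies of $\FF_j^{n_j}$, and the $j$th summand acts on each copy in the standard way and vanishes on the other blocks.

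\begin{theorem}\label{thm:compact}
For a closed subgroup $K\subset SO(m)$ and $\ell\geq1$, the following are equivalent.
\begin{enumerate}
\item $G_\ell(K)$ has a flat retraction.
\item $G_\ell(K)$ achieves error order four.
\item $\fk$ is closed under cubes.
\item $\fk$ is classical.
\end{enumerate}
In that case, the Cayley map is a flat retraction.
\end{theorem}

The main step is the following lemma, proved in Appendix~\ref{app:compact}. It says that in the compact case the two terms of the second condition in~\eqref{eq:jets} cannot compensate each other.

\begin{lemma}\label{lem:key}
Let $\fk\subset\fso(m)$ be a Lie subalgebra. If some linear map $\gamma:\fk\to\RR^{m\times m}$ satisfies~\eqref{eq:jets}, then $\fk$ is closed under cubes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Proposition~\ref{prop:cay} shows that 3) implies 1) and the last assertion. If 1) holds, Theorem~\ref{thm:general} and~\eqref{eq:linear} give a polynomial $\tilde H$ with zero error, hence 2).

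\emph{2) implies 3).} Take $\xi=(X,0)$ and $d=(r,e_1)$, and write $\Ret(X,0)=(R,p)$, keeping only the first vector $p$. The first $m$ rows of the relation in Definition~\ref{def:order} read
\begin{equation}\label{eq:approx}
Rr+p-r=h(r,Rr+p)[X]+E(X,r).
\end{equation}
Here $h(r,s)$ is a linear map $\fk\to\RR^m$ depending smoothly on $(r,s)$. The remainder $E$ is smooth and is $\bigO(\|X\|^4)$ for each small $r$, so $\partial_rE(X,0)=\bigO(\|X\|^4)$ too.

Set $r=0$. Since $p=\bigO(\|X\|^2)$, the first-order terms give $h(0,0)=0$. Hence $p=\bigO(\|p\|\|X\|)+\bigO(\|X\|^4)$, and so $p=\bigO(\|X\|^4)$. Now differentiate~\eqref{eq:approx} at $r=0$ in a direction $v$. Replacing the point $(0,p)$ with $(0,0)$ in the derivative of $h$ only changes the remainder, so
\[
Rv-v=\big(\partial_rh(0,0)v+\partial_sh(0,0)Rv\big)[X]+\bigO(\|X\|^4).
\]
Define affine maps by
\begin{align*}
A(X)v&=v+(\partial_rh(0,0)v)[X],\\
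B(X)v&=v-(\partial_sh(0,0)v)[X].
\end{align*}
We have shown that $B(X)R=A(X)+\bigO(\|X\|^4)$, and the first-order terms give $A(X)-B(X)=X$. Lemmas~\ref{lem:jets} and~\ref{lem:key} yield 3).

\emph{3) is equivalent to 4).} The cube of a skew-Hermitian matrix is skew-Hermitian, so 4) implies 3). Conversely, assume 3), and let $\mathcal S$ be the span of $I$ and of the matrices $XY+YX$ with $X,Y\in\fk$. Products of two elements of $\fk$ lie in $\fk+\mathcal S$. Symmetrized products of three lie in $\fk$ by polarization, and reordering a product of three changes it by products of two. By induction, the unital algebra generated by $\fk$ is $\fk+\mathcal S$. This algebra is closed under transposition, and its skew-symmetric part is $\fk$.

Every unital real matrix algebra closed under transposition is, in some orthonormal basis, a direct sum of full matrix algebras $\FF_j^{n_j\times n_j}$ acting on copies of $\FF_j^{n_j}$, see~\cite{murota}. Taking skew-symmetric parts gives 4).
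\end{proof}

\paragraph*{Illustration with tensor measurements}
The answer depends on how the frame acts. A rotation in $SO(3)$ acting on vectors gives a classical algebra. Let it act instead on traceless symmetric matrices, so that one measures $RDR^T+p$ for a known tensor $D$ and an unknown offset $p$. A nonzero $X\in\fk$ then has eigenvalues $0,\pm i\omega,\pm2i\omega$. Those of $X^3$ are in the ratio $1:8$, so $X^3\notin\fk$. No coordinates make all these measurements linear, and the cubic error of~\cite{eqf} is optimal. The same holds for $SU(n)$ acting on $\CC^n$ with $n\geq3$, because the cube of $i\diag(2,-1,-1,0,\dots,0)$ is not traceless.

\subsection{Beyond compact frame groups}

We first add an unknown scale, as in monocular vision. The next result is proved in Appendix~\ref{app:scale}. We identify $\fso(2)$ with $\fu(1)$.

\begin{theorem}\label{thm:scale}
Let $K=\RR_{>0}K_0$, where $K_0\subset SO(m)$ is a closed subgroup with Lie algebra $\fk_0$, and let $\ell\geq1$. Then $G_\ell(K)$ has a flat retraction if and only if $\fk_0=0$, or $\fk_0$ is classical, has no trivial block, and has one of the block decompositions
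\begin{gather*}
\fu(1),\quad\fu(1)\oplus\fu(1),\quad\fsp(1),\quad\fsp(1)\oplus\fsp(1),\\
\fu(2),\quad\fso(4).
\end{gather*}
In particular, $Sim(m)$ has a flat retraction if and only if $m\in\{1,2,4\}$.
\end{theorem}

Thus adding a scale to $SE(3)$ destroys flatness. Noncompact groups also offer solutions that are not of Cayley type.

\begin{proposition}\label{prop:sl}
For every $m$, the groups $SL(m)$ and $G_\ell(SL(m))$ have flat retractions.
\end{proposition}
\begin{proof}
Let $X$ be traceless, with strictly upper and lower triangular parts $X_+$ and $X_-$. Put $u_j=X_{11}+\dots+X_{jj}$, so that $u_0=u_m=0$, and
\begin{align*}
A(X)&=I+X_++\diag(u_1,\dots,u_m),\\
B(X)&=I-X_-+\diag(u_0,\dots,u_{m-1}).
\end{align*}
Then $A-B=X$, and both matrices are triangular with determinant $\prod_{j=1}^{m-1}(1+u_j)$. So $B^{-1}A\in SL(m)$, and Theorem~\ref{thm:general} applies. On $SL(m)$ itself, the observed sets have the affine equations $A(X)d=B(X)b$.
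\end{proof}

For $m\geq3$, traceless matrices are not closed under cubes. Compactness therefore cannot be dropped from Theorem~\ref{thm:compact}.

\subsection{Uniqueness on the extended pose groups}

The IEKF uses the exponential because it makes the noise-free error dynamics of every group affine system linear~\cite{iekf}. For $Q\in O(m)$ and $T\in GL_\ell(\RR)$, the map
\begin{equation}\label{eq:auto}
(R,p)\mapsto(QRQ^T,QpT)
\end{equation}
is an automorphism of $SE_\ell(m)$, hence a group affine dynamics. Its error dynamics is linear in the coordinates of $\Ret$ exactly when $\Ret$ \emph{commutes} with it, meaning that $\Ret(QXQ^T,Q\rho T)$ is the image of $\Ret(X,\rho)$ under~\eqref{eq:auto} whenever both are defined. The Cayley map has this property, since~\eqref{eq:auto} is a matrix conjugation.

\begin{theorem}\label{thm:unique}
Let $m\geq2$ and $\ell\geq1$. A flat retraction of $SE_\ell(m)$ that commutes with all the maps~\eqref{eq:auto} coincides with $\cay$ near $0$.
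\end{theorem}
\begin{proof}
Restrict $\Ret=(R,p)$ to a small ball. Taking $Q=I$ and $T=\lambda I$ with $0<\lambda\leq1$ gives $R(X,\lambda\rho)=R(X,\rho)$ and $p(X,\lambda\rho)=\lambda p(X,\rho)$. Letting $\lambda\to0$ shows that $R$ does not depend on $\rho$ and that $p$ is linear in $\rho$. Since $p(X,\cdot)$ commutes with all right multiplications, $p(X,\rho)=C(X)\rho$ for some matrix $C(X)$. By~\eqref{eq:Bdef} and the lines following it, $\Ret=\Ret_\gamma$ near $0$ for an admissible $\gamma$.

Commutation with $Q$ gives $\gamma(QXQ^T)=Q\gamma(X)Q^T$. Let $X_{12}$ be the generator of rotations in the first two coordinates. Using diagonal sign matrices $Q$, we see that only the entries $(1,2)$ and $(2,1)$ of $\gamma(X_{12})$ can be nonzero. Swapping the two coordinates shows that they are opposite. So $\gamma(X_{12})=\kappa X_{12}$, and permutations give $\gamma(X)=\kappa X$ for all $X$. By Lemma~\ref{lem:jets}, the symmetric matrix $\kappa X^2$ is skew-symmetric. Hence $\kappa=0$.
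\end{proof}

In particular, the exponential is not flat on these groups.

\section{Application to the crane hook}\label{sec:crane}

In the crane problem of~\cite{iteriekf}, the state $(R,v,p)\in SE_2(3)$ is the orientation, velocity and position of a hook carrying an inertial measurement unit. Over a time step $\tau$, with rotation increment $\Omega$, specific acceleration $a$ and gravity $g$, the noise-free state becomes $(R\Omega,\ v+\tau(Ra+g),\ p+\tau v)$. This is the map $\chi\mapsto M_1\chi M_2$ with
\[
M_1=\begin{bmatrix}I&\tau g&-\tau^2g\\0&1&-\tau\\0&0&1\end{bmatrix},\quad
M_2=\begin{bmatrix}\Omega&\tau a&0\\0&1&\tau\\0&0&1\end{bmatrix}.
\]
By Proposition~\ref{prop:filter}, the noise-free error propagates linearly in Cayley coordinates, with the same matrix as in exponential coordinates. The propagation step of the filter is unchanged.

A cable of known length $l$ imposes $Rr+p=0$ with $r=(0,0,l)^T$. Write $\xi=(\phi,\nu,\rho)\in\RR^9$, and let $\phi_\times$ be the cross product matrix of $\phi$. After removing zero rows,
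\[
z=-\hat R^T\hat p-r,\qquad
\tilde H=\begin{bmatrix}-(r+\tfrac12z)_\times&0&I\end{bmatrix}.
\]
This is the Jacobian of the IEKF with $r$ replaced by $r+z/2$. With $(\phi,\nu,\rho)=\gain(\tilde H)z$ and $C=(I-\phi_\times/2)^{-1}$, Algorithm~\ref{alg:cay} returns
\begin{gather*}
\hat R^+=\hat R(I+C\phi_\times),\\
\hat v^+=\hat v+\hat RC\nu,\qquad\hat p^+=\hat p+\hat RC\rho .
\end{gather*}
Substituting these expressions gives the exact residual
\[
\hat R^+r+\hat p^+=\hat RC(\tilde H\xi^\star-z).
\]

Suppose that $\tilde HP\tilde H^T$ has smallest eigenvalue $\lambda>0$, which holds in particular if $P$ is invertible. Take $\hat N=\delta I$ with $\delta\geq0$, to include the regularization used in~\cite{iteriekf}. Then $\tilde H\xi^\star-z=-\delta(\tilde HP\tilde H^T+\delta I)^{-1}z$. As $\phi_\times$ is skew-symmetric, $\|C\|\leq1$, and so
\[
\|\hat R^+r+\hat p^+\|\leq\frac{\delta}{\delta+\lambda}\,\|\hat Rr+\hat p\| .
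\]
This is the bound satisfied by a linear Kalman filter, and it holds for errors of any size. For $\delta=0$, one update restores the cable constraint exactly.

\section{Conclusion}

On the extended pose groups, the noise-free loop of the IterIEKF is due to the choice of coordinates, and the Cayley map removes it while keeping the compatibility properties. On $Sim(3)$, or when a compact frame group is not classical, the observed sets cannot all be straightened by any choice of coordinates.

These obstructions concern linear updates in coordinates on the group. They do not exclude nonlinear closed-form solvers, enlarged states, or coordinates adapted to a restricted family of vectors $d$. Their proofs use a translation vector, and we do not know the classification for general matrix groups. We also make no claim that the posterior is Gaussian, and we have not compared the statistical accuracy of Algorithm~\ref{alg:cay} and of the IterIEKF under noise.

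\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:compact}

We show that a linear relation between the eigenvalues of commuting elements of $\fk$ would give the two sides of an identity opposite signs.

\subsection{Weights and roots}

Fix a maximal abelian subalgebra of $\fk$, and let $\ft$ be $i$ times this subalgebra. Its elements are commuting Hermitian matrices. Hence $\CC^m$ is an orthogonal sum of nonzero spaces $V_\mu$ on which each $Z\in\ft$ acts as the real number $\mu(Z)$. The linear forms $\mu$ are the \emph{weights}. By complex conjugation, $-\mu$ is a weight whenever $\mu$ is.

We use the following standard facts~\cite{knapp}. The algebra $\fk_\CC=\fk+i\fk$ is the direct sum of $\ft+i\ft$ and of lines $\CC E_\alpha$ indexed by the roots $\alpha$, and $E_\alpha V_\mu\subset V_{\mu+\alpha}$. We may normalize so that $E_{-\alpha}=E_\alpha^*$ and so that $T_\alpha=[E_\alpha,E_{-\alpha}]\in\ft$ satisfies $\alpha(T_\alpha)=2$. The only roots proportional to $\alpha$ are $\pm\alpha$. For roots $\alpha,\beta$, the numbers $\beta(T_\alpha)$ and $\alpha(T_\beta)$ have the same sign. Finally, $\mu(T_\alpha)$ is an integer, and
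\begin{equation}\label{eq:sl2}
\mu(T_\alpha)=-j<0\ \Longrightarrow\ E_\alpha^j\text{ is injective on }V_\mu .
\end{equation}

For $Z\in\ft$, put $D=\gamma(iZ)$ and $S=DZ$. The first condition in~\eqref{eq:jets} gives $S\in i\fk$. So $S$ is Hermitian, $DZ=ZD^*$, and
\[
S=S_0(Z)+\sum_\alpha q_\alpha(Z)E_\alpha ,
\]
where $S_0(Z)\in\ft$ and the $q_\alpha$ are complex quadratic forms on $\ft$ with $q_{-\alpha}=\overline{q_\alpha}$. Moreover, $D^2Z=DZD^*=SZ^\dagger S$. The second condition in~\eqref{eq:jets} thus gives
\begin{equation}\label{eq:main}
SZ^\dagger S-\tfrac1{12}Z^3\in\fk_\CC\quad\text{for all }Z\in\ft .
\end{equation}

\subsection{The roots that occur in $S$}

Call $\alpha$ \emph{active} if $q_\alpha$ is not identically zero. We claim that for an active $\alpha$ there is a linear form $\nu$, possibly zero, with $\nu(T_\alpha)=0$ and such that every weight satisfies
\begin{equation}\label{eq:claim}
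\mu(T_\alpha)\neq0\ \Longrightarrow\ \mu\in\{\pm\nu\pm\alpha/2\}.
\end{equation}

Let $\Lambda$ be the set of weights with $E_\alpha V_\mu\neq0$. If $\mu\in\Lambda$ and $\mu(Z)=0$, then $SV_\mu=DZV_\mu=0$, which forces $q_\alpha(Z)=0$. Therefore $0\notin\Lambda$, and every $\mu\in\Lambda$ divides $q_\alpha$. As $q_\alpha$ has degree two, $\Lambda$ cannot contain three pairwise non-proportional forms.

By symmetry, it suffices to prove~\eqref{eq:claim} for the weights that are negative on $T_\alpha$. Write such a weight as $\mu=\nu-j\alpha/2$, with $j\geq1$ and $\nu(T_\alpha)=0$. By~\eqref{eq:sl2}, $\Lambda$ contains $\mu,\mu+\alpha,\dots,\mu+(j-1)\alpha$. Also $\mu+j\alpha$ is a weight, so $\Lambda$ contains its opposite $\mu'=-\nu-j\alpha/2$.

\emph{Case 1: one of these weights has $\nu\neq0$.} If $j\geq2$, then $\mu$, $\mu'$ and $\mu+\alpha$ are pairwise non-proportional. So $\nu\neq0$ forces $j=1$. Any other weight that is negative on $T_\alpha$ lies in $\Lambda$ and is thus proportional to $\mu$ or $\mu'$. It is then not a multiple of $\alpha$, so it also takes the value $-1$ on $T_\alpha$, and equals $\mu$ or $\mu'$. This proves~\eqref{eq:claim}.

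\emph{Case 2: all of them have $\nu=0$.} Every weight is now a multiple of $\alpha$ or vanishes on $T_\alpha$. Since $0\notin\Lambda$, each $j$ is odd. Suppose that some $j\geq3$ occurs, so that $-3\alpha/2$ and $-\alpha/2$ are weights.

If a root $\beta\neq\alpha$ had $\beta(T_\alpha)>0$, then~\eqref{eq:sl2} applied to $\beta$ would make $\beta-3\alpha/2$ and $\beta-\alpha/2$ weights. Neither is a multiple of $\alpha$, and they cannot both vanish on $T_\alpha$. Hence $E_\beta$ commutes with $T_\alpha$ for all $\beta\neq\pm\alpha$.

It follows that no element of $\fk_\CC$ has a component raising the eigenvalue of $T_\alpha$ by $4$. In~\eqref{eq:main}, this component is $q_\alpha(Z)^2E_\alpha Z^\dagger E_\alpha$. For generic $Z$, its restriction to $V_{-3\alpha/2}$ is $-2q_\alpha(Z)^2E_\alpha^2/\alpha(Z)$, which is nonzero by~\eqref{eq:sl2}. This contradiction shows that $j=1$, and proves~\eqref{eq:claim}.

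In particular, for active $\alpha$ the eigenvalues of $T_\alpha$ lie in $\{0,\pm1\}$. So for a unit vector $v\in V_\mu$ we have $E_\alpha v=0$ unless $\mu(T_\alpha)=-1$. In the latter case $E_{-\alpha}v=0$, and $\|E_\alpha v\|^2=-v^*T_\alpha v=1$.

\subsection{Independence of the weights}

Pick one weight from each pair $\pm\mu\neq0$, and suppose that the chosen weights are linearly dependent. After changing signs, a minimal relation reads
\begin{equation}\label{eq:relation}
c_1\mu_1+\dots+c_k\mu_k=0,\qquad0<c_1\leq\dots\leq c_k ,
\end{equation}
with $k\geq2$ and $\mu_j\neq\pm\mu_l$ for $j\neq l$. Put $t=(c_2+\dots+c_k)/c_1$. Then $t>1$: this is clear for $k\geq3$, and for $k=2$ it follows from $\mu_1\neq-\mu_2$.

By minimality, $\mu_2,\dots,\mu_k$ are independent. We can thus choose $Z\in\ft$ such that the numbers $\theta_j=\mu_j(Z)$ are
\[
\theta_1=t,\qquad\theta_2=\dots=\theta_k=-1 .
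\]
Choose unit vectors $v_j\in V_{\mu_j}$, and define $\psi(M)=\sum_jc_jv_j^*Mv_j$. This linear form vanishes on $\ft$ by~\eqref{eq:relation}, and on each $E_\alpha$ by orthogonality. So~\eqref{eq:main} gives
\begin{equation}\label{eq:positive}
\psi(SZ^\dagger S)=\tfrac1{12}\psi(Z^3)=\tfrac1{12}c_1(t^3-t)>0 .
\end{equation}

We now compute the left-hand side directly. Put $s_j=\mu_j(S_0(Z))$. The terms of $Sv_j=s_jv_j+\sum_\alpha q_\alpha(Z)E_\alpha v_j$ lie in distinct weight spaces, so they contribute separately to $v_j^*SZ^\dagger Sv_j=(Sv_j)^*Z^\dagger(Sv_j)$.

The terms $s_jv_j$ contribute $c_1s_1^2/t-\sum_{j\geq2}c_js_j^2$ to $\psi(SZ^\dagger S)$. This is at most zero, because~\eqref{eq:relation} and the Cauchy-Schwarz inequality give
\[
(c_1s_1)^2=\Big(\sum_{j\geq2}c_js_j\Big)^2\leq c_1t\sum_{j\geq2}c_js_j^2 .
\]

Consider next a pair $\pm\alpha$ of active roots. By~\eqref{eq:claim}, at most two of the $\mu_j$ are nonzero on $T_\alpha$, and their values there are $\pm1$. If none is nonzero, the pair contributes nothing. Otherwise, evaluating~\eqref{eq:relation} at $T_\alpha$ shows that there are exactly two, with $\mu_j(T_\alpha)=-1$, $\mu_l(T_\alpha)=1$ and $c_j=c_l$. Since $\mu_l\neq-\mu_j$, \eqref{eq:claim} gives $\mu_l=\mu_j+\alpha$. Thus $E_\alpha v_j\in V_{\mu_l}$ and $E_{-\alpha}v_l\in V_{\mu_j}$ are unit vectors, and the pair contributes
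\[
c_j|q_\alpha(Z)|^2\Big(\frac1{\theta_l}+\frac1{\theta_j}\Big).
\]
The last factor is $-2$ or $1/t-1$, so this is also at most zero.

Hence $\psi(SZ^\dagger S)\leq0$, contradicting~\eqref{eq:positive}. The chosen weights are therefore independent. Given $Z\in\ft$, we can then find $Z'\in\ft$ with $\mu(Z')=\mu(Z)^3$ for each chosen weight, and hence for all weights. This means that $Z^3=Z'\in\ft$. Every element of $\fk$ lies in a maximal abelian subalgebra, so $\fk$ is closed under cubes.\hfill$\square$

\section{Proof of Theorem~\ref{thm:scale}}\label{app:scale}

Here $\fk=\RR I\oplus\fk_0$. By Theorem~\ref{thm:general}, we must decide when an admissible $\gamma$ exists.

\subsection{Necessity}

Let $\gamma$ be admissible. Replacing $\gamma(X)$ with $\gamma(X)-\lambda(X)I$, for a linear form $\lambda$, amounts to evaluating $B^{-1}A$ at $X/(1+\lambda(X))$. This preserves admissibility, so we may assume $\tr\gamma(X)=0$. Consider the homogeneous versions of~\eqref{eq:AB},
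\[
A=tI+\tfrac12X-\gamma(X),\qquad B=tI-\tfrac12X-\gamma(X),
\]
and the nonnegative quadratic forms $f=\tr AA^T$ and $h=\tr BB^T$ in $(t,X)$. Near $(1,0)$, the matrix $B^{-1}A$ is a rotation times a scale $\sigma$, so $AA^T=\sigma^2BB^T$. This gives the polynomial identity
\[
h\,AA^T=f\,BB^T .
\]

Since $I\in\fk$, the ratio $f/h=\sigma^2$ is not constant. A nonnegative quadratic form with a real linear factor is a multiple of its square, so $f$ and $h$ are coprime. Therefore $f$ divides each entry of $AA^T$, and $h$ divides each entry of $BB^T$. Comparing degrees and evaluating at $(1,0)$, we get
\[
AA^T=\frac fmI,\qquad BB^T=\frac hmI .
\]
The terms linear in $t$ show that the symmetric part of $\gamma(X)$ is scalar. Being traceless, $\gamma(X)$ is skew-symmetric. Setting $t=0$ then shows that, for $Y\in\fk_0$, the matrices $\gamma_\pm(Y)=\gamma(Y)\pm Y/2$ have scalar squares.

Adding these two squares, we see that $\gamma(Y)^2+Y^2/4$ is scalar. The second condition in~\eqref{eq:jets} becomes $-Y^3/6\in\fk$. So $\fk_0$ is closed under cubes, and it is classical by Theorem~\ref{thm:compact}.

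The first condition in~\eqref{eq:jets} gives $\gamma(I)\in\fk_0$ and, by polarization, $\gamma(I)Y+\gamma(Y)\in\fk$. The skew-symmetric part of the latter matrix is $[\gamma(I),Y]/2+\gamma(Y)$, so $\gamma(Y)\in\fk_0$. Consequently,
\[
\fk_0=\gamma_+(\fk_0)+\gamma_-(\fk_0).
\]
Let $q$ be the larger of the dimensions of these two spaces, so that $\dim\fk_0\leq2q$. On the larger space, $M^2=-\langle M,M\rangle I$ defines an inner product. An orthonormal basis consists of $q$ anticommuting elements of $\fk_0$ with square $-I$.

Assume $\fk_0\neq0$. Then $q\geq1$, so there is no trivial block. The $q$ matrices act on each space $\FF^n\simeq\RR^e$ of the block decomposition. By the Hurwitz-Radon bound~\cite[Ch.~I]{spin}, $e$ is even and $q\leq e-1$, with $q\leq1$ if $e=6$ and $q\leq3$ if $e=12$.

The inequality $\dim\fu(n,\FF)\leq2(e-1)$ leaves only $\fso(n)$ with $n\leq4$, and $\fu(n)$ and $\fsp(n)$ with $n\leq3$. The other restrictions exclude $\fso(3)$, $\fu(3)$ and $\fsp(3)$. The algebra $\fsp(2)$ has dimension $10$ and would need $q\geq5$. But five anticommuting square roots of $-I$ generate a copy of the simple Clifford algebra $\CC^{4\times4}$~\cite[Ch.~I]{spin}. Its real dimension is $32$, whereas that of $\HH^{2\times2}$ is $16$.

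The remaining blocks are $\fu(1)$, which forces $\dim\fk_0\leq2$, and $\fsp(1)$, $\fu(2)$, $\fso(4)$, which force $\dim\fk_0\leq6$. Their dimensions are $1$, $3$, $4$ and $6$. This gives the list in the theorem.

\subsection{Sufficiency}

In each case we give affine maps with $A(0)=B(0)=I$ and $A-B=X$, such that $B^{-1}A\in K$ for small $X$. They are to be repeated on every copy within a block.

For $\fk_0=0$, $\fu(1)$ or $\fsp(1)$, the space $\fk$ is the division algebra $\RR$, $\CC$ or $\HH$. Take $A=I+X$ and $B=I$.

For $\fu(1)\oplus\fu(1)$ or $\fsp(1)\oplus\fsp(1)$, let $\FF=\CC$ or $\HH$. Each $X\in\fk$ is uniquely written as $\diag(u-w,u+w)$, with $u,w\in\FF$ and $w$ purely imaginary. Take
\[
A=\diag(1+u,1+u),\qquad B=\diag(1+w,1-w).
\]
The two entries of $B^{-1}A$ have the same modulus, as required.

For $\fu(2)$ or $\fso(4)$, identify $\RR^4$ with $\HH$. Each $X\in\fk$ is uniquely written as $x\mapsto ux-xw$ with $u\in\HH$, where $w\in i\RR$ for $\fu(2)$ and $w$ is any imaginary quaternion for $\fso(4)$. Take $Ax=(1+u)x$ and $Bx=x(1+w)$. Then $B^{-1}A$ is the map $x\mapsto(1+u)x(1+w)^{-1}$, which lies in $K$.

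Finally, for $m\geq2$ the algebra $\fso(m)$ acts on $\RR^m$ as a single block, and appears in the list only for $m=2,4$. The case $m=1$ is $\fk_0=0$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{bell} B.~M. Bell and F.~W. Cathey, ``The iterated Kalman filter update as a Gauss-Newton method,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~2, pp.~294--297, 1993.

\bibitem{bourmaud} G.~Bourmaud, R.~M\'egret, A.~Giremus, and Y.~Berthoumieu, ``From intrinsic optimization to iterated extended Kalman filtering on Lie groups,'' \emph{J. Math. Imaging Vis.}, vol.~55, pp.~284--303, 2016.

\bibitem{itereqf} P.~van Goor and J.~R. Forbes, ``The iterative equivariant filter,'' arXiv:2609.12328, 2026.

\bibitem{iekf} A.~Barrau and S.~Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp.~1797--1812, 2017.

\bibitem{iteriekf} S.~Goffin, A.~Barrau, S.~Bonnabel, O.~Br\"uls, and P.~Sacr\'e, ``Iterated invariant extended Kalman filter (IterIEKF),'' \emph{IEEE Trans. Autom. Control}, vol.~71, no.~5, pp.~3380--3387, 2026, arXiv:2404.10665.

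\bibitem{quadruped} H.~M.~S. Santana \emph{et al.}, ``Iterated invariant EKF for quadruped robot odometry,'' arXiv:2604.15449, 2026.

\bibitem{tfg} A.~Barrau and S.~Bonnabel, ``The geometry of navigation problems,'' arXiv:2201.04426, 2022.

\bibitem{olae} D.~Mortari, F.~L. Markley, and P.~Singla, ``Optimal linear attitude estimator,'' \emph{J. Guid. Control Dyn.}, vol.~30, no.~6, 2007.

\bibitem{selig} J.~M. Selig, ``Cayley maps for $SE(3)$,'' in \emph{Proc. 12th IFToMM World Congress}, 2007.

\bibitem{wong} X.~I. Wong, T.~Lee, P.~Singla, and M.~Majji, ``Optimal linear attitude estimator for alignment of point clouds,'' in \emph{Proc. IEEE/CVF CVPR Workshops}, 2018.

\bibitem{barfoot} T.~D. Barfoot, J.~R. Forbes, and G.~M.~T. D'Eleuterio, ``Vectorial parameterizations of pose,'' arXiv:2103.07309, 2021.

\bibitem{eqf} P.~van Goor, T.~Hamel, and R.~Mahony, ``Equivariant filter (EqF),'' arXiv:2010.14666, 2020.

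\bibitem{luye} J.~Lu and K.~Ye, ``The Cayley transform on representations,'' arXiv:2411.02071, 2024.

\bibitem{lpr} N.~Lemire, V.~L. Popov, and Z.~Reichstein, ``Cayley groups,'' \emph{J. Amer. Math. Soc.}, vol.~19, pp.~921--967, 2006.

\bibitem{liushen} C.~Liu and Y.~Shen, ``Global observer design for a class of linear observed systems on groups,'' arXiv:2507.18493, 2025.

\bibitem{cdc} S.~Goffin, S.~Bonnabel, O.~Br\"uls, and P.~Sacr\'e, ``Invariant Kalman filtering with noise-free pseudo-measurements,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023, arXiv:2404.10687.

\bibitem{murota} K.~Murota, Y.~Kanno, M.~Kojima, and S.~Kojima, ``A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with application to semidefinite programming,'' \emph{Japan J. Ind. Appl. Math.}, vol.~27, pp.~125--160, 2010.

\bibitem{knapp} A.~W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd~ed. Birkh\"auser, 2002.

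\bibitem{spin} H.~B. Lawson and M.-L. Michelsohn, \emph{Spin Geometry}. Princeton Univ. Press, 1989.

\end{thebibliography}

\end{document}
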